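# Smooth Strongly Convex Surrogates from Function Values: A Near-linear-time Construction in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based distributed methods for black-box costs need surrogates that are smooth and convex, but a black box returns no gradients from which to build them. We construct such surrogates from values alone, in every fixed dimension $n$ and in exact real arithmetic. Given $k$ samples, parameters $0<\alpha<\beta$ with $\kappa=\beta/\alpha$, and $0<\varepsilon\le1/2$, a deterministic algorithm either reports correctly that no $\alpha$-strongly convex, $\beta$-smooth function fits the data, or returns an exact interpolant that is $(1-\varepsilon)\alpha$-strongly convex and $(1+\varepsilon)\beta$-smooth. It uses $O((\kappa/\varepsilon)^{n+2}k\log^4k)$ operations, and each evaluation of the surrogate and its gradient costs $O((\kappa/\varepsilon)^{4n}\log k)$. The sample locations are arbitrary. The result follows from a near-linear-time approximation scheme for interpolating values with the least Lipschitz constant of the gradient. To our knowledge, earlier near-linear algorithms for that problem lose a constant factor when $n\ge3$, which can destroy convexity. We also show that a subpolynomial dependence on $\kappa$ would give an almost linear algorithm for bichromatic closest pair on polynomially bounded integer points.

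*Key words:* Surrogate models, black-box functions, convex interpolation, Whitney extension, distributed optimisation.

## 1 Introduction

When a cost function is expensive to evaluate, it is common to interpolate the available samples and optimise the interpolant [1, 2]. Li, Dong, Liang and Ding [3] brought this approach to networks, where each agent models its private cost and a primal-dual flow minimises the sum of the models. Their convergence proof uses smoothness and convexity. However, their existence theorem for smooth convex surrogates takes gradients as part of the data, and the Gaussian radial basis interpolant that they compute from values need not be convex. This leaves a basic question: can a smooth strongly convex interpolant be built cheaply from values alone?

The case of known gradients is well understood. Wells [4] and Le Gruyer [5] characterised the data that extend with a given Lipschitz constant of the gradient, and the convex counterpart is in [6, 7]. Missing gradients can be treated as the unknowns of a convex program with $nk$ variables and about $k^2$ constraints. Herbert-Voss, Hirn and McCollum [8] follow this route, at a cost that is polynomial but far from linear in $k$. Sparsification of such constraints has also been studied in convex regression [9].

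Near-linear algorithms come from Whitney extension theory. Fefferman and Klartag [10] interpolate values in $O(k\log k)$ operations, with $C^m$ norm within a dimensional constant of the least possible. Fefferman reduced this constant to $1+\varepsilon$, at cost $C(\varepsilon)k\log k$, in two cases: when all derivatives are prescribed [11], and for values in $C^2(\mathbb R^2)$ [12]. For values in higher dimensions, the method of [11] solves a large linear program. On the convex side, Drake [13] proved that if all subsets of a bounded size have $\alpha$-strongly convex, $\beta$-smooth interpolants, then the whole set has a strongly convex interpolant with smoothness $C\beta^2/\alpha$. She posed the goal of finding convex analogues of the Fefferman–Klartag algorithms.

A constant-factor algorithm does not achieve that goal. A function is $\alpha$-strongly convex and $\beta$-smooth exactly when subtracting $(\alpha+\beta)|x|^2/4$ leaves a gradient with Lipschitz constant at most $(\beta-\alpha)/2$. If this constant is multiplied by $C>1$, convexity is guaranteed only for $\kappa\le(C+1)/(C-1)$. A factor $1+O(1/\kappa)$ is needed.

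Our main result, Theorem 4, attains any factor $1+\delta$ in every fixed dimension, at a cost near-linear in $k$ and polynomial in $1/\delta$. It therefore gives a convex fitting algorithm of Fefferman–Klartag type for strongly convex data. The proof has three steps.

1. The gradient perturbations that leave the values unchanged and have curvature at most one are approximated, within a factor $O(\log k)$, by a linear image of a cube. The linear map can be applied in $O(k\log k)$ operations. This is the main new ingredient.
2. In these coordinates, $O(\delta^{-2}\log^3k)$ first-order steps find nearly optimal gradients.
3. The gradients are converted into one globally defined function that can be evaluated from a few samples.

The idea of turning a crude linear approximation into a $(1+\delta)$-approximation by a first-order method comes from network flow [14, 15] and geometric transportation [16]. The Fefferman–Klartag operator is used as a subroutine.

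Section 2 collects the tools, and Section 3 states the problem. The construction is in Section 4. Section 5 gives a hard family of instances and an application to networks, and Section 6 concludes.

*Notation:* The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. The Lipschitz constant of $\nabla F$ on $\mathbb R^n$ is $L(F)$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$. The set $E\subset\mathbb R^n$ has $k\ge2$ points.

## 2 Preliminaries

### 2.1 Smooth Interpolation

**Definition 1.** $\mathcal H_{\alpha,\beta}$ is the set of differentiable $F:\mathbb R^n\to\mathbb R$ for which $F-\frac\alpha2|x|^2$ and $\frac\beta2|x|^2-F$ are convex.

For $0\le\alpha\le\beta$ these are the $\alpha$-strongly convex, $\beta$-smooth functions. It is standard that
$$F\in\mathcal H_{\alpha,\beta}\iff L\Big(F-\tfrac{\alpha+\beta}4|x|^2\Big)\le\tfrac{\beta-\alpha}2. \tag{1}$$

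**Definition 2.** A *field* $P=(u,g)$ assigns to each $y\in E$ an affine function $P_y(x)=u_y+g_y\cdot(x-y)$. The field of $F$ has $u_y=F(y)$ and $g_y=\nabla F(y)$. For distinct $x,y\in E$, put
$$a_{xy}=\frac{2(u_x-u_y)-(g_x+g_y)\cdot(x-y)}{|x-y|^2},\qquad b_{xy}=\frac{g_x-g_y}{|x-y|},$$
$$\|P\|=\max_{x\ne y}\Big(a_{xy}+\sqrt{a_{xy}^2+|b_{xy}|^2}\Big),\qquad \|P\|_+=\|P\|+\max_y\,(|u_y|+|g_y|).$$

The functional $\|\cdot\|$ is due to Le Gruyer [5]. It is a seminorm, since $a_{yx}=-a_{xy}$ allows the first term to be replaced by $|a_{xy}|$. For $M>0$, squaring shows that $\|P\|\le M$ if and only if, for all $x,y\in E$,
$$u_x\le u_y+\tfrac12(g_x+g_y)\cdot(x-y)+\tfrac M4|x-y|^2-\tfrac1{4M}|g_x-g_y|^2. \tag{2}$$
For nonempty $S\subseteq E$ and $x,p\in\mathbb R^n$, define
$$w_y(x,p)=u_y+\tfrac12(p+g_y)\cdot(x-y)+\tfrac14|x-y|^2-\tfrac14|p-g_y|^2,$$
$$U_S(x)=\max_{p}\min_{y\in S}w_y(x,p). \tag{3}$$

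**Lemma 1 ([4, 5, 7]).** *The field $P$ of a function $F$ satisfies $\|P\|\le L(F)$. Conversely, if $\|P\|\le1$, then $L(U_S)\le1$, the field of $U_S$ agrees with $P$ on $S$, and $\nabla U_S(x)$ is the unique maximiser in (3).*

*Proof:* Let $M\ge L(F)$ be positive. The function $G=F+\frac M2|x|^2$ is convex and $2M$-smooth, so
$$G(y)\ge G(x)+\nabla G(x)\cdot(y-x)+\tfrac1{4M}|\nabla G(x)-\nabla G(y)|^2.$$
Expanding gives (2).

For the converse, the substitution $p=q-x$ gives $U_S(x)+\frac12|x|^2=\max_q\,(q\cdot x-H(q))$, where
$$H(q)=\max_{y\in S}\Big(\tfrac14|q+y-g_y|^2-u_y+g_y\cdot y-\tfrac12|y|^2\Big).$$
The function $H$ is $\frac12$-strongly convex. Its conjugate therefore lies in $\mathcal H_{0,2}$, with gradient equal to the unique maximiser. This proves the claims on $L(U_S)$ and $\nabla U_S$. For $x\in S$ we have $w_x(x,p)\le u_x$ for all $p$, while (2) gives $w_y(x,g_x)\ge u_x$ for all $y$. The maximum is thus $u_x$, attained at $p=g_x$. ∎

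By scaling, every field $P$ is the field of some $F$ with $L(F)=\|P\|$. Hence
$$|u_x-P_y(x)|\le\tfrac12\|P\|\,|x-y|^2,\qquad |g_x-g_y|\le\|P\|\,|x-y|. \tag{4}$$

**Lemma 2 (Fefferman and Klartag [10]).** *In $O(k\log k)$ operations one can compute from $E$ a matrix $T:\mathbb R^E\to(\mathbb R^n)^E$ with $O(k)$ nonzero entries such that*
$$\|(u,Tu)\|_+\le C\,\|(u,g)\|_+\quad\text{for every field }(u,g).$$

This is the case $m=2$ of their linear $C^m$ extension operator. Its derivatives at a query point depend on $O(1)$ data values, and the coefficients are found in $O(\log k)$ operations after $O(k\log k)$ preprocessing. The matrix $T$ records the gradient at the points of $E$. We have stated the bound for fields, using Whitney's theorem [17] that $\|P\|_+$ is comparable to the least $C^2$ norm of a function with field $P$.

### 2.2 Geometric Background

**Lemma 3 ([18, 19]).** *Let $S\subseteq E$ be nonempty. The following can be done deterministically.*

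*(i) After $O(|S|\log k)$ preprocessing, a fixed map $\nu:\mathbb R^n\to S$ with $|x-\nu(x)|\le2\operatorname{dist}(x,S)$ can be evaluated in $O(\log k)$ operations.*

*(ii) If $|S|\ge2$, a nearest other point of $S$ can be found for every point of $S$ in $O(|S|\log k)$ operations in total.*

*(iii) For $0<\eta\le1/4$, one can find in $O(k\log k+\eta^{-n}k)$ operations a symmetric set $W$ of $O(\eta^{-n}k)$ ordered pairs of distinct points of $E$ with the following property. For all distinct $x,y\in E$, some $(x',y')\in W$ has $|x-x'|,|y-y'|\le\eta|x-y|$.*

We next set up Whitney's partition of unity in a computable form. Write $d(x)=\operatorname{dist}(x,S)$. Call a dyadic cube $Q$, with centre $c_Q$ and diameter $s_Q$, *active* if the point $y_Q=\nu(c_Q)$ satisfies
$$8s_Q\le|c_Q-y_Q|\le40s_Q.$$
Every $x\notin S$ lies in an active cube: any dyadic cube containing $x$ with $9s_Q\le d(x)<18s_Q$ is active. If $Q$ is active and $x\in B_Q:=B(c_Q,s_Q)$, then
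$$3s_Q\le d(x)\le41s_Q,\qquad |x-y_Q|\le14\,d(x). \tag{5}$$
Each point therefore belongs to $O(1)$ of the balls $B_Q$.

For active $Q$, put $\varphi_Q(x)=\max\{0,1-|x-c_Q|^2/s_Q^2\}^3$ and $\theta_Q=\varphi_Q/\sum_{Q'}\varphi_{Q'}$. Since $\varphi_Q\ge(3/4)^3$ on $Q$, the $\theta_Q$ form a $C^2$ partition of unity on $\mathbb R^n\setminus S$, with
$$|\nabla^i\theta_Q|\le Cs_Q^{-i},\qquad i=0,1,2. \tag{6}$$
The value $\nu(x)$ determines $d(x)$ within a factor of two, which leaves $O(1)$ candidate cubes with $x\in B_Q$. These cubes, and the values $\theta_Q(x)$ and $\nabla\theta_Q(x)$, are thus found in $O(\log k)$ operations.

For $y\in S$, define $\psi_y=\sum_{Q:\,y_Q=y}\theta_Q$ outside $S$. On $S$, let $\psi_y$ be the indicator of $y$. Let $\rho(x)$ be the distance from $x$ to the second nearest point of $S$, with $\rho=\infty$ if $|S|=1$.

**Lemma 4.** *The functions $\psi_y$ form a $C^2$ partition of unity on $\mathbb R^n$, and $\psi_y=1$ near $y$. Each $x$ lies in $O(1)$ of their supports, and the corresponding points satisfy $|x-y|\le14\,d(x)$. Moreover, $|\nabla^i\psi_y(x)|\le C\rho(x)^{-i}$ for $i=1,2$.*

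*Proof:* The open set $\{\rho>14d\}$ contains $S$. On this set, (5) forces every relevant $y_Q$ to be the unique nearest point, so all the $\psi_y$ are locally constant. Elsewhere $d\ge\rho/14$, and the claims follow from (5) and (6). ∎

## 3 Problem Formulation

Consider $N$ agents that seek
$$\min_{z\in\Omega}\sum_{i=1}^Nf_i(z), \tag{7}$$
where $\Omega$ is nonempty, closed and convex, and agent $i$ can only evaluate $f_i$. Each agent fits its own surrogate, so we drop the index until Section 5.2. The data are $f:E\to\mathbb R$. By Lemma 1, the least smoothness constant of an interpolant is
$$M(f):=\min\{L(F):F|_E=f\}=\min_g\|(f,g)\|. \tag{8}$$
In view of (1), the task is to solve (8) within a factor close to one and to make the interpolant cheap to evaluate.

**Assumption 1.** *The dimension $n$ is fixed. Arithmetic, comparisons, square roots, exponentials, logarithms and rounding of exact real numbers have unit cost.*

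**Assumption 2.** *The diameter of $E$ is at most $1$. There are $y_0,\dots,y_n\in E$ at which $f$ vanishes, and every field $P$ whose values vanish at these points satisfies $\max_y|g_y|\le2\|P\|$ and $\|P\|_+\le4\|P\|$.*

**Remark 1.** Assumption 1 is the kind of model used in [10–12]. Our construction uses rounding only for step counts and to locate points in grids.

Assumption 2 is a normalisation that can be arranged in $O(k)$ operations. If $E$ does not affinely span $\mathbb R^n$, work in its affine hull. This leaves $M(f)$ unchanged, since an interpolant on the hull can be composed with the orthogonal projection. Choose affinely independent $y_0,\dots,y_n$, and subtract from $f$ its affine interpolant at these points.

Let $Y$ be the matrix with rows $y_i-y_0$. For a field whose values vanish at the $y_i$, (4) gives $|g_{y_0}|\le\frac12\|Y^{-1}\|_F\|Y\|_F^2\|P\|$, in Frobenius norms. Multiplying the points by $\lambda$ and the values by $\lambda^2$ preserves $M(f)$ and multiplies $\|Y^{-1}\|_F\|Y\|_F^2$ by $\lambda$. Choose $\lambda$ so that this product and the diameter are at most $1$. The required bounds then follow from (4).

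## 4 Main Results

We first parametrise the unknown gradients (Theorem 1), then optimise them (Theorem 2), and then extend the resulting field (Theorem 3). Theorem 4 combines the three steps.

### 4.1 Coordinates for the Unknown Gradients

The distances in $E$ may span arbitrarily many scales. We therefore coarsen $E$ by cardinality, which keeps the number of levels logarithmic.

**Lemma 5.** *In $O(k\log k)$ operations one can construct sets $E=E_0\supset E_1\supset\dots\supset E_J=\{y_*\}$, with $J=O(\log k)$, such that for all $j<J$ and $x\in\mathbb R^n$,*
$$d_{j+1}(x)\le3\rho_j(x),\qquad\rho_{j+1}(x)\ge\rho_j(x). \tag{9}$$
*Here $d_j$ and $\rho_j$ are the distances to the nearest and second nearest points of $E_j$.*

*Proof:* Join each point of $E_j$ to one nearest neighbour. Each component of this graph has at most one cycle, so a proper colouring with three colours can be found in linear time. Delete the largest colour class to obtain $E_{j+1}$. Then $|E_{j+1}|\le\frac23|E_j|$, and the chosen neighbour of every deleted point survives.

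Let $y\in E_j$ be nearest to $x$. Its nearest neighbour is within $2\rho_j(x)$ of $y$, and one of these two points survives. This gives the first inequality in (9). The second follows from $E_{j+1}\subset E_j$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. In $O(k\log^2k)$ operations one can construct a cube $Z=[-1,1]^\ell$, with $\ell=O(k\log k)$, and a linear map $R:\mathbb R^\ell\to(\mathbb R^n)^E$ such that, with $K=C\log k$,*
$$\{h:\|(0,h)\|\le1\}\ \subseteq\ R(Z)\ \subseteq\ \{h:\|(0,h)\|\le K\}. \tag{10}$$
*Both $R$ and its transpose can be applied in $O(k\log k)$ operations.*

*Proof:* *Construction.* Let $\psi^j_y$ be the functions of Lemma 4 for $S=E_j$. Let $I$ be the set of triples $(j,y,y')$ with $j<J$, $y\in E_j$, $y'\in E_{j+1}$ and $y\ne y'$, such that the supports of $\psi^j_y$ and $\psi^{j+1}_{y'}$ contain a common point of $E$. Each point of $E$ contributes $O(1)$ triples per level, so $|I|=O(k\log k)$.

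The vector $z\in\mathbb R^\ell$ has a block $(\sigma,\xi)\in\mathbb R\times\mathbb R^n$ for each triple, and one further block $\xi_*\in\mathbb R^n$. The blocks specify affine functions
$$A_{jyy'}(x)=|y-y'|^2\sigma+|y-y'|\,\xi\cdot(x-y),\qquad A_*(x)=2\xi_*\cdot(x-y_*).$$
Define
$$V_z=A_*+\sum_{(j,y,y')\in I}\psi^j_y\,\psi^{j+1}_{y'}\,A_{jyy'}. \tag{11}$$
If $(u,g)$ is the field of $V_z$ on $E$, set $Rz=g-Tu$.

The matrix of $z\mapsto(u,g)$ has $O(\log k)$ nonzero entries per row. It is assembled by evaluating the $J+1$ partitions at the $k$ samples and sorting the triples, in $O(k\log^2k)$ operations. Since $T$ is also sparse, the cost bounds follow.

*Second inclusion.* Fix $z\in Z$, a level $j<J$ and a point $x\in\mathbb R^n$. Only $O(1)$ terms of level $j$ in (11) have $x$ in their support. By Lemma 4 and (9), each of them has $|x-y|\le14\rho_j(x)$ and $|x-y'|\le42\rho_j(x)$. Consequently,
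$$|A_{jyy'}(x)|\le C\rho_j(x)^2,\qquad|\nabla A_{jyy'}|\le C\rho_j(x),$$
$$|\nabla^i(\psi^j_y\psi^{j+1}_{y'})(x)|\le C\rho_j(x)^{-i},\qquad i=1,2.$$
By the product rule, level $j$ contributes at most $C$ to the norm of the Hessian of $V_z$. Summing over the levels gives $L(V_z)\le C\log k$.

Near $y_*$ we have $\psi^j_{y_*}=1$ for every $j$. All terms with $y\ne y'$ vanish there, so $V_z=A_*$ near $y_*$. As $E$ has diameter at most $1$, it follows that $\|(u,g)\|_+\le C\log k$. Lemma 2 now gives
$$\|(0,Rz)\|\le\|(u,g)\|+\|(u,Tu)\|\le C\log k.$$

*First inclusion.* Let $P=(0,h)$ satisfy $\|P\|\le1$. Choose $z$ so that $A_{jyy'}=P_y-P_{y'}$ and $A_*=P_{y_*}$. By (4) and Assumption 2, $z\in Z$.

Put $G_j=\sum_{y\in E_j}\psi^j_yP_y$. Then $G_J=P_{y_*}$. Since both partitions sum to one,
$$G_j-G_{j+1}=\sum_{y\in E_j}\ \sum_{y'\in E_{j+1}}\psi^j_y\,\psi^{j+1}_{y'}\,(P_y-P_{y'}).$$
The terms whose triples are not in $I$ vanish on a neighbourhood of $E$. Hence (11) telescopes to $G_0$ on such a neighbourhood. Near each $y\in E$ we have $G_0=P_y$, so the field of $V_z$ is $(0,h)$. Therefore $Rz=h-T0=h$. ∎

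**Remark 2.** Telescoping sums of approximations are familiar from multilevel preconditioning [20]. What matters here is that the differences $P_y-P_{y'}$ can be replaced by independent bounded parameters, at a bounded cost in curvature per level. The function $V_z$ then has the wrong values on $E$, and the linear operator $T$ restores them exactly.

### 4.2 Recovery of Nearly Optimal Gradients

Let $\|P\|_W$ denote the maximum defining $\|P\|$, restricted to the pairs in $W$. Reductions to well-separated pairs are also used in [8, 10].

**Lemma 6.** *Let $0<\tau\le1$, and take $W$ from Lemma 3(iii) with $\eta=c\tau$. Then every field satisfies $\|P\|_W\le\|P\|\le(1+\tau)\|P\|_W$.*

*Proof:* Let $(x,y)$ attain $\|P\|$, and let $F$ have field $P$ and $L(F)=\|P\|$. After rescaling as in Remark 1 and subtracting $P_x$, we may assume $|x-y|=1$ and $P_x=0$. Then $|F|,|\nabla F|\le2\|P\|$ on $B(x,2)$.

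Moving $x$ and $y$ by at most $\eta$ changes the numerators of $a_{xy}$ and $b_{xy}$ by at most $C\eta\|P\|$. The denominators change by at most $C\eta$ and remain at least $1/4$. Hence $\|P\|_W\ge(1-C\eta)\|P\|$. ∎

**Theorem 2.** *Let Assumption 1 hold and let $0<\delta\le1/2$. In $O\big(\delta^{-2}(\delta^{-n}+\log k)\,k\log^3k\big)$ operations one can compute gradients $g$ and a number $L_1$ with*
$$M(f)\le\|(f,g)\|\le L_1\le(1+\delta)M(f).$$

*Proof:* Arrange Assumption 2 by Remark 1. Let $\tau$ be a small multiple of $\delta$, and take $W$ from Lemma 6. Let $g^*$ attain (8), and put $g^0=Tf$. By Lemma 2 and Assumption 2,
$$\|(f,g^0)\|\le C\|(f,g^*)\|_+\le4C\,M(f).$$
If $\|(f,g^0)\|_W=0$, return $g^0$ and $L_1=0$. Otherwise divide $f$ and $g^0$ by this number. Then $1\le\|(f,g^0)\|\le2$ and $c\le M(f)\le2$.

It follows that $\|(0,g^*-g^0)\|\le4$. By Theorem 1, the family
$$P(z)=(f,\ g^0+4Rz),\qquad z\in Z,$$
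contains the optimal field. We minimise a smoothed version [21] of $\|P(z)\|_W$. Let $a_e(z),b_e(z)$ be the quantities of Definition 2 for $P(z)$ and the pair $e\in W$, and set
$$r_e=a_e+\sqrt{a_e^2+|b_e|^2+\tau^2},\qquad\Phi=\mu\ln\sum_{e\in W}\exp(r_e/\mu),\qquad\mu=\frac{\tau}{\ln|W|}.$$
The function $\Phi$ is convex, and
$$\|P(z)\|_W\le\Phi(z)\le\|P(z)\|_W+2\tau. \tag{12}$$

Parametrise any segment in $Z$ by $[0,1]$. By (10), each vector $(a_e,b_e)$ moves affinely with speed at most $8K$. Hence $|r_e'|\le16K$ and $0\le r_e''\le64K^2/\tau$. With probability weights $\pi_e$ proportional to $\exp(r_e/\mu)$,
$$\Phi''\le\sum_e\pi_e\Big(r_e''+\frac{(r_e')^2}{\mu}\Big)\le\frac{64K^2}\tau+\frac{256K^2}\mu=:\Gamma.$$
Since $|W|\le k^2$, we have $\Gamma=O(\tau^{-1}\log^3k)$.

Starting from $z_0=0$, apply the Frank–Wolfe iteration [22]
$$z_{t+1}=(1-\gamma_t)z_t-\gamma_t\operatorname{sign}\nabla\Phi(z_t),\qquad\gamma_t=\frac2{t+2}, \tag{13}$$
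with the sign taken coordinatewise. The point $-\operatorname{sign}\nabla\Phi(z_t)$ minimises the linearisation of $\Phi$ over $Z$. By convexity, the error $\Delta_t=\Phi(z_t)-\min_Z\Phi$ obeys
$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\tfrac12\Gamma\gamma_t^2.$$
Induction gives $\Delta_t\le2\Gamma/(t+2)$ for $t\ge1$.

After $t=\lceil2\Gamma/\tau\rceil=O(\tau^{-2}\log^3k)$ steps, (12) yields $\|P(z_t)\|_W\le M(f)+3\tau$. Return $P(z_t)$ and $L_1=(1+\tau)\|P(z_t)\|_W$, undoing the normalisations. Lemma 6 and $M(f)\ge c$ give the stated inequalities when $\tau/\delta$ is small enough.

Each step applies $R$ and its transpose once and passes over $W$, at cost $O(\tau^{-n}k+k\log k)$. The preprocessing is within the total bound. ∎

### 4.3 A Surrogate That Is Cheap to Evaluate

The function $U_E$ extends the field, but evaluating it involves all $k$ samples. Fefferman [11] obtains fast evaluation through slowly varying partitions of unity, with preprocessing exponential in the inverse accuracy. We instead show that the particular extension (3) is stable under subsampling. An ordinary Whitney partition then suffices.

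**Theorem 3.** *Let Assumption 1 hold, let $0<\delta\le1/2$, and let a field $P$ and a number $L_1\ge\|P\|$ be given. There is a function $F$ with field $P$ and $L(F)\le(1+C\delta)L_1$ such that, after $O(k\log k)$ preprocessing, $F(x)$ and $\nabla F(x)$ can be computed at any $x$ in $O(\delta^{-4n}\log k)$ operations.*

*Proof:* If $L_1=0$, take $F$ affine. Otherwise scale the field so that $L_1=1-\delta$.

Use the active cubes for $S=E$. For such a cube put $r=42s_Q$, so that $B(c_Q,2s_Q)\subseteq B(y_Q,r)$. Take a regular grid of $O(\delta^{-4n})$ points, determined by $Q$, that comes within $\delta^3r$ of every point of $B(y_Q,9r/\delta)$. Let $S_Q$ consist of $y_Q$ and the images of the grid points under $\nu$. Every sample in $B(y_Q,9r/\delta)$ is then within $3\delta^3r$ of $S_Q$.

We claim that $D_Q=U_{S_Q}-U_E$ satisfies
$$0\le D_Q\le C\delta^2s_Q^2\quad\text{on }B(c_Q,2s_Q). \tag{14}$$
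The lower bound is immediate from (3). Formula (3) commutes with translations and with the addition of affine functions, so for the upper bound we may assume $y_Q=0$ and $P_{y_Q}=0$.

Fix $x\in B(c_Q,2s_Q)$, and write $v=U_{S_Q}(x)$ and $p=\nabla U_{S_Q}(x)$. By Lemma 1 and (4),
$$|x|,|p|\le r,\qquad|v|\le r^2/2,\qquad|g_y|\le|y|\quad(y\in E).$$
We bound $w_y(x,p)$ from below for each $y\in E$.

Suppose first that $|y|>9r/\delta$. Inequality (2) with $M=1-\delta$ gives $w_y(0,0)\ge\delta|y|^2/4$. Also,
$$w_y(x,p)-w_y(0,0)=\tfrac12(g_y-y)\cdot(x+p)+\tfrac12p\cdot x+\tfrac14|x|^2-\tfrac14|p|^2\ge-2r|y|-\tfrac34r^2.$$
Thus $w_y(x,p)-v\ge\frac\delta4|y|^2-2r|y|-\frac54r^2\ge0$.

Suppose next that $|y|\le9r/\delta$, and choose $y'\in S_Q$ with $|y-y'|\le3\delta^3r$. The vectors $x,p,y,y',g_y,g_{y'}$ all have norm at most $10r/\delta$. By (4), $|g_y-g_{y'}|\le3\delta^3r$ and $|u_y-u_{y'}|\le C\delta^2r^2$. Hence
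$$w_y(x,p)\ge w_{y'}(x,p)-C\delta^2r^2\ge v-C\delta^2r^2.$$
Using this $p$ in the definition of $U_E(x)$ proves (14).

Since $L(D_Q)\le2$, Taylor's inequality with a step of length $\delta s_Q$ turns (14) into
$$|\nabla D_Q|\le C\delta s_Q\quad\text{on }B_Q. \tag{15}$$
Define $F=u$ on $E$, and elsewhere
$$F=\sum_Q\theta_QU_{S_Q}=U_E+\sum_Q\theta_QD_Q.$$
By (5), (6), (14) and (15), we have $F-U_E=O(d^2)$ and $\nabla F-\nabla U_E=O(d)$, where $d$ is the distance to $E$. So $F$ is $C^1$ on $\mathbb R^n$ and has field $P$.

Outside $E$ the gradient of $F$ is locally Lipschitz, and almost everywhere
$$\nabla^2F=\sum_Q\theta_Q\nabla^2U_{S_Q}+\sum_Q\big(\nabla\theta_Q\nabla D_Q^T+\nabla D_Q\nabla\theta_Q^T+D_Q\nabla^2\theta_Q\big).$$
The first sum has operator norm at most $1$, and the second at most $C\delta$. As $E$ is finite and $\nabla F$ is continuous, $L(F)\le1+C\delta$. This is the claimed bound after enlarging $C$.

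A query outside $E$ involves $O(1)$ cubes. Each set $S_Q$ is found by $O(\delta^{-4n})$ calls to $\nu$. Each $w_y(x,p)$ equals $-|p|^2/4$ plus an affine function of $p$, so (3) is a convex quadratic program in $n+1$ variables with $|S_Q|$ linear constraints. It is solved exactly in $O(|S_Q|)$ operations [23], which gives $U_{S_Q}(x)$ and $\nabla U_{S_Q}(x)$. A query in $E$ is detected by $\nu(x)=x$ and answered from $P$. ∎

### 4.4 Implementation Structure

**Algorithm 1** Smooth strongly convex fitting from values.

*Initialisation:*

1. Set $\delta=\varepsilon\alpha/\beta$ and $\tilde f=f-\frac{\alpha+\beta}4|x|^2$ on $E$, and normalise as in Remark 1.
2. Construct $T$, $R$ and $W$.

*Iteration:*

3. Run (13) for $\tilde f$, with accuracy $c\delta$ in Theorem 2.

*Output:*

4. Apply Theorem 3 with accuracy $c\delta$. This gives an interpolant $\tilde F$ of $\tilde f$ and an upper bound $L$ on $L(\tilde F)$.
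5. If $L>(1+\delta)\frac{\beta-\alpha}2$, report infeasibility. Otherwise return $F=\tilde F+\frac{\alpha+\beta}4|x|^2$.

**Theorem 4.** *Let Assumption 1 hold, and let $f$ be arbitrary data on $k\ge2$ points of $\mathbb R^n$.*

*(a) For $0<\delta\le1/2$, one can compute deterministically, in $O(\delta^{-n-2}k\log^4k)$ operations, an interpolant $F$ and a number $L$ with*
$$M(f)\le L(F)\le L\le(1+\delta)M(f).$$
*Evaluating $F$ and $\nabla F$ costs $O(\delta^{-4n}\log k)$ operations.*

*(b) Let $0<\alpha<\beta$, $\kappa=\beta/\alpha$ and $0<\varepsilon\le1/2$. In $O((\kappa/\varepsilon)^{n+2}k\log^4k)$ operations, Algorithm 1 either reports correctly that $f$ has no interpolant in $\mathcal H_{\alpha,\beta}$, or returns an interpolant*
$$F\in\mathcal H_{(1-\varepsilon)\alpha,\ \beta+\varepsilon\alpha}.$$
*Evaluating $F$ and $\nabla F$ costs $O((\kappa/\varepsilon)^{4n}\log k)$ operations.*

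*Proof:* Part (a) follows from Theorems 2 and 3, each used with accuracy $c\delta$.

For (b), apply (a) to $\tilde f$. If $f$ has an interpolant in $\mathcal H_{\alpha,\beta}$, then $M(\tilde f)\le(\beta-\alpha)/2$ by (1), so infeasibility is not reported. Whenever $F$ is returned,
$$L(\tilde F)\le(1+\delta)\tfrac{\beta-\alpha}2\le\tfrac{\beta-\alpha}2+\varepsilon\alpha.$$
By (1), $F$ lies in the stated class. ∎

The parameters of a black box may be unknown. In that case a nearly best-conditioned surrogate can still be found.

**Corollary 1.** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. Let $\kappa_*$ be the infimum of $\beta/\alpha$ over all $0<\alpha\le\beta$ for which $f$ has an interpolant in $\mathcal H_{\alpha,\beta}$, and suppose $\kappa_*<\infty$. Without knowing $\kappa_*$, one can compute an interpolant with condition number at most $(1+\varepsilon)\kappa_*$ in $O((\kappa_*/\varepsilon)^{n+3}k\log^4k)$ operations.*

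*Proof:* Put $m(t)=M(tf-\frac12|x|^2)$ for $t>0$. If $G$ interpolates $tf-\frac12|x|^2$ and $L(G)\le L<1$, then $(G+\frac12|x|^2)/t$ interpolates $f$ with condition number at most $(1+L)/(1-L)$. The converse follows from (1) with $t=2/(\alpha+\beta)$. Hence
$$m_*:=\inf_{t>0}m(t)=\frac{\kappa_*-1}{\kappa_*+1}.$$
Since $M$ is a seminorm, $m$ is $M(f)$-Lipschitz and $m(t)\ge tM(f)-1$.

Compute $\hat M\in[M(f),2M(f)]$ by Theorem 4(a). For a given $\delta$, apply Theorem 4(a) at $t=j\delta/\hat M$ for $j=1,\dots,\lceil4/\delta\rceil$. If $\hat M=0$, then $m$ is constant and $t=1$ suffices. The smallest bound $L$ obtained satisfies
$$m_*\le L\le(1+\delta)(m_*+\delta)\le m_*+3\delta.$$

Try $\delta=1/2,1/4,\dots$ until $1-L\ge12\delta/\varepsilon$. Because $1-m_*\ge1/\kappa_*$, this test is passed once $\delta\le\varepsilon/(15\kappa_*)$, which gives the running time. At termination,
$$1+L\le(1+\tfrac\varepsilon4)(1+m_*),\qquad1-m_*\le(1+\tfrac\varepsilon4)(1-L).$$
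So the condition number is at most $(1+\varepsilon/4)^2\kappa_*\le(1+\varepsilon)\kappa_*$. ∎

**Remark 3.** None of these bounds depends on the separation of the samples or on the size of the values. This suits optimisation, where samples accumulate near a minimiser. In the plane, Fefferman's algorithm for the $C^2$ norm [12] has fewer logarithmic factors than Theorem 4(a). The gain here is that all dimensions are covered, with polynomial dependence on the accuracy.

## 5 Examples

The two examples below are analytical. The algorithm has not been implemented, and its dimensional constants are large.

### 5.1 A Hard Family of Instances

The first example explains why a power of $\kappa$ appears in Theorem 4(b).

**Proposition 1.** *Let $A,B\subset\mathbb R^n$ have $k$ points in total, and let $0<\delta<1$. Suppose that either*

*(i) $|a-b|^2\ge1+\delta$ for all $a\in A$ and $b\in B$, or*

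*(ii) $|a-b|^2\le1-\delta$ for some such pair.*

*In $O(k\log k)$ operations one can either detect (ii) or construct data on $O(k)$ points that have an interpolant in $\mathcal H_{\delta/6,\,7/\delta}$ in case (i), and no convex interpolant in case (ii).*

*Proof:* Put $\eta=\delta/(12\sqrt n)$. Enlarge $A$ and $B$ to $A'$ and $B'$ by adding the translates of their points by $\pm\eta$ along each axis. If $A'$ and $B'$ meet, which sorting detects, then (ii) holds. Otherwise set $f=\frac12|x|^2$ on $A'$ and $f=\frac12|x|^2+\frac12$ on $B'$.

In case (i), squared distances between $A'$ and $B'$ are at least $1+\delta/2$. Hence all samples $x,y$ satisfy
$$f(y)-f(x)-x\cdot(y-x)\ge\tfrac\delta6|x-y|^2.$$
Let $\alpha=\delta/6$ and $\beta=7/\delta$. The field with $u_y=f(y)-\frac\alpha2|y|^2$ and $g_y=(1-\alpha)y$ then obeys
$$u_y-P_x(y)\ge\tfrac\delta{12}|x-y|^2\ge\frac{|g_x-g_y|^2}{2(\beta-\alpha)}.$$
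These inequalities characterise the fields of functions in $\mathcal H_{0,\beta-\alpha}$ [6]. Adding back $\frac\alpha2|x|^2$ gives the required interpolant.

In case (ii), suppose that a convex interpolant exists, and let $p$ be a subgradient at $b$. The translates of $b$ force $|p-b|\le\sqrt n\,\eta/2$. The inequality $f(a)\ge f(b)+p\cdot(a-b)$ then gives $|a-b|^2\ge1-\sqrt n\,\eta>1-\delta$, a contradiction. ∎

**Remark 4.** For integer points with coordinates of size $k^{O(1)}$, deciding whether some $|a-b|^2$ is at most an integer $t\ge1$ is such an instance. One divides the coordinates by $\sqrt{t+1/2}$ and takes $\delta=1/(2t+1)$, so that $\kappa=k^{O(1)}$.

A version of Theorem 4(b) with cost $k^{1+o(1)}\kappa^{o(1)}$ would therefore compute the exact bichromatic closest-pair distance for these points in $k^{1+o(1)}$ operations. For $n=3$, the best bound we know for that problem is about $k^{4/3}$ [24]. This is a reduction, not an unconditional lower bound.

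### 5.2 Application to Distributed Optimisation

Return to (7), with $f_i\in\mathcal H_{\alpha,\beta}$, $0<\alpha<\beta$, and minimiser $z^*$. Each agent runs Algorithm 1 with $\varepsilon=1/2$ on its own sample set $E_i$, without communication. The resulting surrogates $F_i$ are smooth and strongly convex. They therefore meet the convexity requirement of the projected primal-dual flow in [3], when it is run without the infill penalty. The next result bounds the error of the surrogate minimiser.

**Corollary 2.** *In this setting, suppose that every point of $B(z^*,2h)$ is within $h>0$ of each $E_i$. Then the minimiser $\hat z$ of $\sum_iF_i$ over $\Omega$ satisfies $|\hat z-z^*|\le9\kappa h$.*

*Proof:* The error $e_i=F_i-f_i$ vanishes on $E_i$ and has $L(e_i)\le\beta$. Let $p=\nabla e_i(z^*)$. If $p\ne0$, take samples $y_\pm$ within $h$ of $z^*\pm2hp/|p|$. Taylor's inequality at $z^*$ gives
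$$0=e_i(y_+)-e_i(y_-)\ge2h|p|-9\beta h^2,$$
so $|p|\le9\beta h/2$. Strong convexity and the optimality conditions at $\hat z$ and $z^*$ now yield
$$\tfrac{N\alpha}2|\hat z-z^*|^2\le-\sum_i\nabla e_i(z^*)\cdot(\hat z-z^*)\le\tfrac92N\beta h\,|\hat z-z^*|.\qquad∎$$

## 6 Conclusion

In fixed dimension and exact real arithmetic, samples of a smooth strongly convex black box can be interpolated with an arbitrarily small loss in both curvature parameters. The cost is near-linear in the number of samples and polynomial in the condition number and the inverse accuracy. The same construction gives a near-linear-time approximation scheme for minimal $C^{1,1}$ interpolation of values.

The merely convex case $\alpha=0$ is not covered. Proposition 1 is an obstacle to a near-linear algorithm for that case when $n\ge3$, but not in the plane. We also do not know whether $\log^4k$ can be reduced to $\log k$.
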